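# Constant-capacity lot-sizing with stock fixed charges: difference constraints and the Wagner-Whitin relaxation

Claude

*Autonomous unpublished manuscript*

#### Abstract

Di Summa and Wolsey proved that, for discrete lot-sizing with a variable upper bound on the initial stock, the convex hull is the intersection of the hulls of a mixing relaxation and a knapsack relaxation. They asked for a small tight formulation of the Wagner-Whitin relaxation, in which every stock has such a bound. We first extend their theorem to integer variables restricted by any system of difference constraints with integer right-hand sides. We then treat the Wagner-Whitin relaxation with $n$ periods, constant capacity, binary set-ups and no backlogging. For every fixed $\varepsilon>0$ its convex hull has an extended formulation of size $\mathcal O(n^2\log^{1+\varepsilon}n)$. For $n$ divisible by 4, some instances require $n^2/32$ inequalities in any linear extended formulation. For the underlying lot-sizing set we obtain a tight formulation of size $\mathcal O(n^3)$.

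**Keywords:** lot-sizing, stock fixed charges, mixing sets, extended formulations, comparator networks.

## 1 Introduction

Few convex hull descriptions are known for lot-sizing models that combine a production capacity with fixed charges on stock. Di Summa and Wolsey [6, Theorem 13] settled the discrete model with a single fixed charge, placed on the initial stock. Its feasible set $X$ satisfies $\operatorname{conv}(X)=\operatorname{conv}(M)\cap\operatorname{conv}(K)$, where $M$ is a mixing relaxation and $K$ a knapsack relaxation. Intersecting one such set per period gives the Wagner-Whitin relaxation $W$. They observed that the individual hulls do not describe $\operatorname{conv}(W)$, and left open the construction of a small tight formulation.

For single-item models with constant capacity and no backlogging, we prove the following.

(i) The intersection theorem holds for arbitrary right-hand sides, and for any system of integer difference constraints on the cumulative production (Theorem 2).

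(ii) With binary set-ups and arbitrary nonnegative demands and stock bounds, $\operatorname{conv}(W)$ has an extended formulation of size $\mathcal O(n^2\log^{1+\varepsilon}n)$ for every fixed $\varepsilon>0$. A simpler construction has size $\mathcal O(n^2\log^2 n)$ (Theorem 9).

(iii) The exponent 2 in (ii) is optimal in the worst case (Theorem 10).

(iv) The lot-sizing set of which $W$ is a relaxation has a tight formulation of size $\mathcal O(n^3)$, the size asked about in [6, §5] (Proposition 11).

For comparison, the non-tight formulation of $W$ in [6] has size $\mathcal O(n^2)$, while dynamic programming over stock levels gives a tight one of size $\mathcal O(n^3)$.

Without production capacities, stock fixed charges were studied by Van Vyve and Ortega [20], Atamtürk and Küçükyavuz [3] and Wolsey [21], who gave a tight formulation of size $\mathcal O(n^2)$. With constant capacity but no stock bounds or charges, Pochet and Wolsey [14] gave a quadratic formulation of the Wagner-Whitin relaxation, and Van Vyve [19] gave fast algorithms. For constant capacity and stock bounds, Akbalik, Penz and Rapine [2] gave an $\mathcal O(n^4)$ algorithm, and an $\mathcal O(n^3)$ one for non-speculative costs.

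Mixing sets are due to Günlük and Pochet [9]. Miller and Wolsey [12] showed that, in the absence of a fixed charge, they combine well with difference constraints. Yu and Küçükyavuz [23] study mixing sets through discrete convexity. Our proof of (i) uses two standard tools: rounding with a common threshold [5] and the exchange operation for $L^\natural$-convex sets [13].

The linear relaxation of a comparator network used in (ii) is due to Goemans [8]; see also Kaibel and Pashkovich [10]. We apply it to priority queues. Data-independent queues with amortized cost $\mathcal O(\log^2 n)$ appear in Toft [17] and Schneider [15]. The $\mathcal O(\log n)$ queue of [16] relies on oblivious selection, whereas we can use only comparators. Our exponent $1+\varepsilon$ comes from a recursion modelled on van der Hoeven's relaxed multiplication [18].

Results (i)–(iv) are proved in §§2–5 respectively, and §6 lists what remains open. The comparator networks are constructed in the appendix. Throughout, the capacity is scaled to 1, and the size of a formulation is its number of variables and constraints.

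## 2 Discrete lot-sizing with difference constraints

Let $b\in\mathbb R^n$ and $u\ge0$, and set $z_0=b_0=0$. Given $A\subseteq\{0,\dots,n\}^2$ and integers $c_{ij}$, define

$$
\begin{aligned}
Z&=\{z\in\mathbb Z^n: z_j-z_i\le c_{ij}\text{ for }(i,j)\in A\},\\
M&=\{(s,z,w)\in\mathbb R\times\mathbb Z^n\times\{0,1\}: 0\le s\le uw,\ s+z_t\ge b_t\text{ for }1\le t\le n\},\\
K&=\{(z,w)\in Z\times\{0,1\}: uw+z_t\ge b_t\text{ for }1\le t\le n\},\\
X&=\{(s,z,w)\in M: z\in Z\}.
\end{aligned}
$$

Here $s$ is the initial stock and $z_t$ the number of batches produced up to period $t$. The model of [6] has $0\le z_t-z_{t-1}\le1$ and $0\le b_t-b_{t-1}\le1$. A general $Z$ also allows lower and upper bounds on the number of batches in any collection of time windows, as well as production on a scenario tree.

For $z\in\mathbb R^n$ and $\xi$ uniform on $[0,1)$, let $z^\xi_t=\lfloor z_t+\xi\rfloor$. Then $\mathbb E z^\xi=z$, and $z^\xi$ satisfies every integer bound and integer difference constraint that $z$ satisfies. For $T\subseteq\{0,\dots,n\}$ with $0\in T$, put

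$$
F_T(z)=\int_0^1\max_{t\in T}\big(\lceil b_t-\theta\rceil-z_t\big)\,d\theta .
$$

This function is convex and nonincreasing, and it depends only on the coordinates in $T$.

**Lemma 1** *If $z$ is integral, then $F_T(z)=\max_{t\in T}(b_t-z_t)$. For every real $z$, $\mathbb E F_T(z^\xi)=F_T(z)$.*

*Proof.* We use the identity $\int_0^1\lceil a-\theta\rceil\,d\theta=a$. For integral $z$ the integrand equals $\lceil\max_{t\in T}(b_t-z_t)-\theta\rceil$, which gives the first claim. For the second, fix $\theta$ and put $a_t=\lceil b_t-\theta\rceil$. Then
$$\max_{t\in T}(a_t-z^\xi_t)=\Big\lceil\max_{t\in T}(a_t-z_t)-\xi\Big\rceil .$$
Integrate over $\xi$ and then over $\theta$. ∎

**Theorem 2** *For all $b\in\mathbb R^n$, $u\ge0$, $A$ and integers $c_{ij}$,*
$$\operatorname{conv}(X)=\operatorname{conv}(M)\cap\big(\mathbb R\times\operatorname{conv}(K)\big).$$

*Proof.* The inclusion $\subseteq$ is clear. Let $(\bar s,\bar z,\bar w)$ belong to the right-hand side. If $\bar w=0$, then $\bar s=0$ and we are done, because $(z,0)\in K$ implies $(0,z,0)\in X$. So let $\bar w>0$. Only finitely many points of $K$ are needed to represent $(\bar z,\bar w)$. After adding integer bounds to $Z$, which can only shrink $X$, we may therefore assume that $K$ is finite.

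Among the probability distributions on $K$ with mean $(\bar z,\bar w)$, choose one, $\mu$, that maximizes $\mathbb E[w\sum_t z_t]$. Let $p=\mathbb E_\mu[z\mid w=1]$. The vector $p$ satisfies the difference constraints and the bounds $p_t\ge\lceil b_t-u\rceil$, so $(p^\xi,1)\in K$. Hence we may assume that, given $w=1$, the vector $z$ is distributed as $p^\xi$.

Write $\sigma(z)=\max_{0\le t\le n}(b_t-z_t)$. Let $T$ consist of 0 and all indices that attain this maximum for some $(z,1)$ in the support of $\mu$. We claim that

$$
z'_t=\lceil b_t\rceil\quad\text{for all }t\in T\text{ and all }(z',0)\text{ in the support of }\mu. \tag{1}
$$

This is trivial for $t=0$. Otherwise let $t$ attain $\sigma(z)$, with $(z,1)$ in the support, and put $N=\lceil\sigma(z)\rceil\ge0$. Then $z+N\mathbf 1\ge\lceil b\rceil$, with equality in coordinate $t$. On the coordinates $0,\dots,n$ define

$$
\hat z=\max\{z,\,z'-N\mathbf 1\},\qquad \hat z'=\min\{z+N\mathbf 1,\,z'\}.
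$$

Difference constraints are preserved by translation along $\mathbf 1$ and by componentwise maxima and minima. Moreover $\hat z_0=\hat z'_0=0$, $\hat z\ge z$ and $\hat z'\ge\lceil b\rceil$. Thus $(\hat z,1)$ and $(\hat z',0)$ belong to $K$.

Since $\hat z+\hat z'=z+z'$, moving equal small masses from the old points to the new ones preserves the mean. The choice of $\mu$ then forces $\hat z=z$, that is, $z'\le z+N\mathbf 1$. So $z'_t\le\lceil b_t\rceil$, and the reverse inequality holds because $(z',0)\in K$. This proves (1).

By (1), $\bar z_t=\bar wp_t+(1-\bar w)\lceil b_t\rceil$ for $t\in T$. Now take a distribution on $M$ with mean $(\bar s,\bar z,\bar w)$, and let $q$ be its conditional mean of $z$ given $w=1$. In $M$, $w=0$ implies $z\ge\lceil b\rceil$, so $q_t\le p_t$ for $t\in T$. Also $s\ge F_T(z)$ on $M$. Jensen's inequality, Lemma 1 and the definition of $T$ give

$$
\bar s\ \ge\ \bar wF_T(q)\ \ge\ \bar wF_T(p)\ =\ \bar w\,\mathbb E\sigma(p^\xi)\ =\ \mathbb E_\mu\sigma(z).
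$$

Finally, $\sigma(z)\le uw$ on $K$, and $\bar s\le u\bar w$. So for a suitable $\theta\in[0,1]$, setting $s=(1-\theta)\sigma(z)+\theta uw$ turns $\mu$ into a distribution on $X$ with mean $(\bar s,\bar z,\bar w)$. ∎

The mixing relaxation of [6] also imposes $z\ge0$. In their model it lies between $X$ and $M$, so Theorem 2 contains [6, Theorem 13].

## 3 The convex hull of the Wagner-Whitin relaxation

Let $d_1,\dots,d_n\ge0$ be the demands and $u_0,\dots,u_{n-1}\ge0$ the stock bounds. Write $D_t=\sum_{i\le t}d_i$, $U=\max_k u_k$ and $y(k,t]=\sum_{i=k+1}^t y_i$. The set $W$ consists of the points $(s,y,w)$ with

$$
\begin{aligned}
&s_k+y(k,t]\ge D_t-D_k, && 0\le k<t\le n,\\
&0\le s_k\le u_kw_k,\quad w_k\in\{0,1\}, && 0\le k<n,\\
&y_t\in\{0,1\}, && 1\le t\le n.
\end{aligned}
$$

Equivalently, $y$ and $w$ are binary and $\sigma_k(y)\le s_k\le u_kw_k$, where the minimal stocks are given by

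$$
\sigma_n(y)=0,\qquad \sigma_{k-1}(y)=\big(\sigma_k(y)+d_k-y_k\big)^+. \tag{2}
$$

**Remark 3** The analogue of Theorem 2 fails for $W$, even if each of the two relaxations is convexified over all periods at once. Take $d=(0,1,1)$, $u=(2,2,2)$ and
$$\bar s=(0,1,\tfrac12),\qquad \bar y=(1,\tfrac12,\tfrac12),\qquad \bar w=(1,\tfrac12,1).$$
This point is the midpoint of $((0,0,0),(0,1,1),(1,0,1))$ and $((0,2,1),(2,0,0),(1,1,1))$, which are feasible once $y$ may be any nonnegative integer vector. Also $(\bar y,\bar w)$ is the midpoint of $((1,1,1),(1,0,1))$ and $((1,0,0),(1,1,1))$, which both extend to points of $W$. Yet the point violates $s_0+y_2+y_3+w_1\ge2$. This inequality is valid for $W$, since $s_0+y_2+y_3\ge1$ always holds and $w_1=0$ forces $y_2+y_3=2$.

We therefore proceed differently. In §3.1 the problem is reduced to describing $n$ cones. These are described in §3.3 with the tools of §3.2.

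### 3.1 Regeneration intervals

We assume that $W\ne\varnothing$, and call an instance *normal* if $u_0=0$ and $d_t\le1$ for all $t$.

**Lemma 4** *Up to translation, $\operatorname{conv}(W)$ is a projection of a face of the hull of a normal instance with $2n$ periods and stock bounds at most $U$.*

*Proof.* Put $\ell_k=\sigma_k(\mathbf 1)$, $u'_k=u_k-\ell_k\ge0$ and
$$d'_k=d_k+\ell_k-\ell_{k-1}=\min\{1,d_k+\ell_k\}.$$
For binary $y$ we have $\sigma_{k-1}(y)\ge\ell_{k-1}\ge0$, so $\sigma_{k-1}(y)=\max\{\sigma_k(y)+d_k-y_k,\ \ell_{k-1}\}$. By backward induction, the minimal stocks for the demands $d'$ are $\sigma_k(y)-\ell_k$. Thus replacing $s$ by $s-\ell$ maps $W$ onto those points of the instance $(d',u')$ that have $w_k=1$ whenever $\ell_k>0$.

Now prepend $n$ periods with zero demand. Give the new initial stock the bound 0, and the other new stocks the bound $u'_0$. The old constraints are retained. The old minimal initial stock is at most $\min\{n,u'_0\}$, so every old point extends by setting up in all the new periods. ∎

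Until Theorem 9 the instance is normal. For $0\le k<t\le n$, let $B_{kt}$ be the set of vectors $v\in\{0,1\}^n$ that vanish outside $(k,t]$ and satisfy

$$
v(k,t]=\lceil D_t-D_k\rceil,\qquad 0<D_t-D_i-v(i,t]\le u_i\quad(k<i<t). \tag{3}
$$

Let $E_t=\{k:B_{kt}\ne\varnothing\}$; this set contains $t-1$. Introduce variables $\lambda^t=(\lambda_{kt})_{k\in E_t}$, and let $Q_t$ be the convex cone generated by the pairs $(e_k,v)$ with $k\in E_t$ and $v\in B_{kt}$, where $e_k$ is a unit vector. Define

$$
\rho_i(v,\lambda)=D_n-D_i-v(i,n]+\sum_t\ \sum_{k\in E_t,\ k\ge i}\big(\lceil D_t-D_k\rceil-(D_t-D_k)\big)\lambda_{kt}.
$$

**Proposition 5** *For a normal instance, $\operatorname{conv}(W)$ is the projection of the set defined by*

$$
\lambda\text{ is a nonnegative unit flow from }0\text{ to }n\text{ on the arcs }(k,t),\ k\in E_t, \tag{4}
$$
$$
v=\sum_t v^t,\qquad (\lambda^t,v^t)\in Q_t\quad(1\le t\le n), \tag{5}
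$$
$$
v\le y\le\mathbf 1,\qquad 1-\sum_t\lambda_{it}\le w_i\le1,\qquad \rho_i(v,\lambda)\le s_i\le u_iw_i\quad(0\le i<n). \tag{6}
$$

*Proof.* Suppose first that $\lambda$ is a path and $v$ is a sum of one vector of $B_{kt}$ for each of its arcs. Then $\rho_i=0$ at the nodes of the path, and $\rho_i=D_t-D_i-v(i,t]\in(0,u_i]$ when $i$ lies strictly inside the arc $(k,t)$. By (2), (3) and backward induction, $\rho_i=\sigma_i(v)$.

Let $(s,y,w)\in W$, and let $\lambda$ be the path through the indices $i$ with $\sigma_i(y)=0$. These include 0 and $n$. On an arc $(t-1,t)$ put $v_t=\lceil d_t\rceil\le y_t$. On a longer arc $(k,t)$ let $v$ agree with $y$. Then $\sigma_i(y)=D_t-D_i-y(i,t]\in(0,u_i]$ for $k<i<t$, and

$$
D_t-D_k\le y(k,t]\le y(k+1,t]+1<D_t-D_k+1 .
$$

Hence (3) holds on every arc, and $\rho_i=\sigma_i(y)$. So (4)–(6) hold. As these conditions define a convex set, its projection contains $\operatorname{conv}(W)$.

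Conversely, take a solution of (4)–(6), and write $v^t=\sum_k\lambda_{kt}v^{kt}$ with $v^{kt}\in\operatorname{conv}(B_{kt})$. Draw a path from a path decomposition of $\lambda$. For each of its arcs, draw a vector of $B_{kt}$ with mean $v^{kt}$, and let $\tilde v$ be the sum of these vectors. By the first paragraph,

$$
\mathbb E\tilde v=v,\qquad \mathbb E\sigma_i(\tilde v)=\rho_i(v,\lambda),\qquad \Pr[\sigma_i(\tilde v)>0]=1-\sum_t\lambda_{it},\qquad \sigma_i(\tilde v)\le u_i .
$$

By (6) there are random binary vectors $\tilde y$ and $\tilde w$ with means $y$ and $w$, such that $\tilde y\ge\tilde v$ and $\tilde w_i=1$ whenever $\sigma_i(\tilde v)>0$. There are also $\theta_i\in[0,1]$ such that $\tilde s_i=(1-\theta_i)\sigma_i(\tilde v)+\theta_iu_i\tilde w_i$ has mean $s_i$. Since $\sigma_i(\tilde y)\le\sigma_i(\tilde v)$, the point $(\tilde s,\tilde y,\tilde w)$ always lies in $W$. ∎

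### 3.2 Comparator networks for priority queues

A *program* is a fixed sequence of operations on a multiset of real numbers, called the *pool*. Each operation is an insertion, a *max-removal* or a *min-removal*, and no removal is applied to an empty pool. The inserted numbers are the *inputs* and the removed numbers are the *outputs*. In this section the pool is empty at the start and at the end.

A *network* for a program stores each inserted number in a new register. Between operations it applies comparators to occupied registers; a comparator replaces $(a,b)$ by $(\min\{a,b\},\max\{a,b\})$. Each removal empties one register. All these choices are independent of the inputs. For every choice of inputs, the emptied register must hold a largest or smallest element of the pool, as the operation requires.

**Lemma 6** *Consider a program with $N$ operations whose pool never has more than $P$ elements, where $1\le P\le N$.*

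*(a) It has a network with $\mathcal O(N\log^2(P+1))$ comparators, built from Batcher's merging networks.*

*(b) For every fixed $\varepsilon>0$, it has a network with $\mathcal O(N\log^{1+\varepsilon}(P+1))$ comparators.*

The proof does not involve lot-sizing and is given in the appendix.

Following Goemans [8], we associate a linear system with a network. There is one variable for each input, and there are two new variables for each comparator. A comparator that receives $a,b$ and returns $a',b'$ contributes

$$
a'+b'=a+b,\qquad a'\le a,\qquad a'\le b. \tag{7}
$$

The output of a removal is the current variable of the emptied register. Every actual run of the network satisfies (7). A *matching* is a bijection $\pi$ that assigns a later removal to each insertion.

**Lemma 7** *If a solution of (7) has output vector $o$, then its input vector is a convex combination of vectors $(o_{\pi(i)})_i$, where $\pi$ ranges over the matchings.*

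*Proof.* For each comparator, (7) gives $(a,b)=p(a',b')+(1-p)(b',a')$ for some $p\in[0,1]$. Place a token in the register of each insertion. Independently for each comparator, leave its two tokens in place with probability $p$, and swap them otherwise. The tokens define a random matching. By backward induction through the network, each variable equals the expected output at the removal reached by a token in that position. For the input variables this is the claim. ∎

### 3.3 Extended formulation

Fix $t$. If $d_t=0$, then $E_t=\{t-1\}$ and $Q_t$ is given by $\lambda^t\ge0$, $v^t=0$. So assume $d_t>0$, and let $m=\min E_t$. Put $\zeta_t=\alpha_t=0$ and, for $m\le i<t$,

$$
\zeta_i=t-i+1-\lceil D_t-D_i\rceil,\qquad \alpha_i=\max_{i\le j<t}\lceil D_t-D_j-u_j\rceil^+ .
$$

Since the instance is normal, $\zeta_i-\zeta_{i+1}\in\{0,1\}$. Also $\alpha_i\ge\alpha_{i+1}$. The inequalities in (3) are equivalent to

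$$
v\text{ has at least }\zeta_i\text{ zeros and at least }\alpha_i\text{ ones in }(i,t],\qquad k<i<t. \tag{8}
$$

The equation in (3) says that $v$ has $\zeta_k-1$ zeros in $(k,t]$. For $k\in E_t$ this implies $\zeta_k-1\ge\zeta_{k+1}$, so equality holds. Thus, for $k\in E_t$, the equation reads

$$
v\text{ has exactly }\zeta_{k+1}\text{ zeros in }(k,t]. \tag{9}
$$

We define a program $\Pi_t$ with stages $t,t-1,\dots,m$, carried out in this order.

- Stage $t$ inserts item $t$.
- Stage $i$, for $m<i<t$, performs $\zeta_i-\zeta_{i+1}$ max-removals and $\alpha_i-\alpha_{i+1}$ min-removals, and then inserts item $i$.
- Stage $m$ empties the pool by min-removals.

Since $B_{mt}\ne\varnothing$, (8) gives $\zeta_i+\alpha_i\le t-i$ for $i>m$. So no removal meets an empty pool. The program has at most $2n$ operations. After stage $i$, with $m<i<t$, the size of the pool is

$$
t-i+1-\zeta_i-\alpha_i\le\lceil D_t-D_i\rceil-\lceil D_t-D_i-u_i\rceil\le\lceil u_i\rceil. \tag{10}
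$$

Write $\Lambda_i=\sum_{k\in E_t,\,k<i}\lambda_{kt}$.

**Lemma 8** *Take any network for $\Pi_t$. An extended formulation of $Q_t$ consists of its system (7), the constraints $\lambda^t\ge0$ and $v^t_i=0$ for $i\notin(m,t]$, and the following equations:*

- *the input of item $i$ equals $\Lambda_i-v^t_i$;*
- *the output of a max-removal at stage $i$ equals $\Lambda_i$;*
- *the output of every min-removal equals $0$.*

*Proof.* The system defines a convex cone. To show that its projection contains $Q_t$, it is enough to consider a generator $(e_k,v)$. The inputs are then $1-v_i$ for $i>k$, and 0 for $i\le k$. Run the network on these inputs.

Let $k<i<t$. By (8), at least $\zeta_i$ ones and $\alpha_i$ zeros are inserted before stage $i$. Up to and including that stage there are exactly $\zeta_i$ max-removals and $\alpha_i$ min-removals. By induction, at the stages $i>k$ every max-removal returns 1 and every min-removal returns 0. By (9), this accounts for all the ones that are ever inserted, so all later outputs are 0. These are the prescribed outputs.

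Conversely, take a solution of the system. For a matching $\pi$ and $k\in E_t$, define a vector $v^{\pi,k}$ that vanishes outside $(k,t]$. For $i\in(k,t]$, put $v^{\pi,k}_i=0$ if $\pi(i)$ is a max-removal at a stage greater than $k$, and $v^{\pi,k}_i=1$ otherwise.

The removals at stages $j\ge i$ are matched to items in $(i,t]$. Hence $v^{\pi,k}$ satisfies (8) and (9), and belongs to $B_{kt}$. Moreover,

$$
\Lambda_i-\sum_k\lambda_{kt}v^{\pi,k}_i=\sum_{k<i}\lambda_{kt}\big(1-v^{\pi,k}_i\big).
$$

The right-hand side equals $\Lambda_j$ if $\pi(i)$ is a max-removal at stage $j$, and 0 if $\pi(i)$ is a min-removal. In both cases it is the prescribed output $o_{\pi(i)}$. By Lemma 7, $v^t$ is therefore a convex combination of the vectors $\sum_k\lambda_{kt}v^{\pi,k}$. Thus $(\lambda^t,v^t)\in Q_t$. ∎

Putting the pieces together gives our main result.

**Theorem 9** *Let the demands and stock bounds be arbitrary nonnegative numbers, and put $\nu=2+\min\{n,U\}$. For every fixed $\varepsilon>0$, $\operatorname{conv}(W)$ has an extended formulation of size $\mathcal O(n^2\log^{1+\varepsilon}\nu)$. With Batcher's networks alone, the size is $\mathcal O(n^2\log^2\nu)$.*

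*Proof.* By Lemma 4 we may assume that the instance is normal. In Proposition 5, replace each cone $Q_t$ with $d_t>0$ by the formulation of Lemma 8. The program $\Pi_t$ has $\mathcal O(n)$ operations, and by (10) its pool has $\mathcal O(\nu)$ elements. Lemma 6 thus bounds the size of each of the $\mathcal O(n)$ networks. The remaining variables and constraints number $\mathcal O(n^2)$. ∎

## 4 A quadratic lower bound

We use the rectangle covering method of Yannakakis [22]. The stock bounds in the instance below exceed the total demand, so the bound does not rely on scarce storage.

**Theorem 10** *For every $n$ divisible by 4 there is an instance with $n$ periods for which every linear extended formulation of $\operatorname{conv}(W)$ has at least $n^2/32$ inequalities.*

*Proof.* Let $n=4m$ and $\eta=1/(m+1)$. Put $d_t=0$ for $t\le2m$, $d_t=(1+\eta)/2$ for $t>2m$, and $u_k=n$ for all $k$. We pass to a face of $\operatorname{conv}(W)$ in three steps. Each time we impose equality in inequalities that are valid for the points of $W$ still remaining. Square brackets denote 0-1 indicators.

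1. Impose $y_t=1$ for $t\le m$. For $t>2m$ impose equality in $w_{t-1}+y_t\ge1$. If $y_t=1$ and $2m<t<n$, then $s_{t-1}=0$, so $y_t+y_{t+1}\ge1+\eta$ and $y_{t+1}=1$. Thus $y$ is nondecreasing on $(2m,n]$, and we may impose $y_{2m+1}=0$ and $y_{2m+2h-1}=y_{2m+2h}$ for $1\le h\le m$.

   On $(2m,n]$ the vector $y$ now consists of $2j$ zeros followed by ones, where $1\le j\le m$. Since $[j\ge h]=1-y_{2m+2h}$, every function of $j$ is affine on the remaining points.

2. Put $r=y(m,2m]$ and $i=j-r$. By (2), $\sigma_{2m}(y)=j+\eta j$ and
$$\sigma_{m-h}(y)=(i-h+\eta j)^+,\qquad 1\le h\le m.$$
As $0<\eta j<1$, this is positive exactly when $h\le i$. Hence $\sum_{h=1}^m w_{m-h}\ge i$ is valid, and we impose equality. Then $0\le i\le j$ and $w_{m-h}=[i\ge h]$. So every function of $i$ is affine as well.

3. The remaining points satisfy
$$
\sum_{h=1}^m s_{m-h}\ge\binom i2+\eta ij,\qquad \sum_{h=1}^m h\,y_{m+h}\ge\binom{r+1}2=\binom{j+1}2+\binom i2-ij .
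$$
Divide the first inequality by $\eta$ and add the second. The products $ij$ cancel, so the result is a linear inequality. Impose equality in it, and call the resulting face $F$.

At the points of $W$ in $F$, both inequalities of step 3 are tight. Therefore $s_{m-h}=(i-h)^++\eta j[i\ge h]$ for $1\le h\le m$. It follows that $j[i\in T]$ is affine on these points for every $T\subseteq\{0,\dots,m\}$.

All $m(m+3)/2$ pairs $(i,j)$ with $1\le j\le m$ and $0\le i\le j$ occur in $F$. To see this, choose $y$ as in step 1, with set-ups in exactly the first $j-i$ periods of $(m,2m]$. Then take $s_k=\sigma_k(y)$ and $w_k=[s_k>0]$.

For integers $0\le g<m$ and $T\subseteq\{0,\dots,m\}$, the expression

$$
\phi_{g,T}(i,j)=(g-j)^++(j-g)[i\in T]=\begin{cases}(j-g)^+&\text{if }i\in T,\\ (g-j)^+&\text{if }i\notin T\end{cases}
$$

thus defines a nonnegative affine function on $F$. Let $\Phi$ be the matrix of these values, with rows $(i,j)$ and columns $(g,T)$.

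Suppose that $\operatorname{conv}(W)$, and hence $F$, has an extended formulation with $N$ inequalities. By Farkas' lemma, each $\phi_{g,T}$ is a nonnegative constant plus a nonnegative combination of the $N$ slacks. Fixing one lifted point for each row, we write $\Phi$ as a sum of $N+1$ nonnegative matrices of rank at most one. So the positive entries of $\Phi$ are covered by $N+1$ submatrices that have only positive entries.

Call the entry in row $(i,j)$ and column $(g,T)$ *special* if $g=j-1$ and $i\in T$. Special entries equal 1, and every row has $2^m$ of them.

Consider a positive submatrix whose rows use a set $I$ of $\kappa\ge1$ values of $i$. For each of its rows and columns, positivity implies that $i\in T$ if and only if $j>g$. This has two consequences.

- The value $g$ determines $T\cap I$, so at most $2^{m+1-\kappa}$ of its columns share a given $g$.
- If its row $(i,j)$ contains a special entry, then all its rows $(i,j')$ have $j'\ge j$. So at most $\kappa$ of its rows contain special entries.

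The submatrix therefore has at most $\kappa2^{m+1-\kappa}\le2^m$ special entries. Hence $N+1\ge m(m+3)/2$, which gives $N\ge m^2/2=n^2/32$. ∎

## 5 The lot-sizing set with production variables

The set $W$ is a relaxation of the set $Y$ of points $(x,s,y,w)$, with $y$ and $w$ binary, such that

$$
s_{t-1}+x_t=d_t+s_t,\quad 0\le x_t\le y_t\quad(1\le t\le n),\qquad 0\le s_t\le u_tw_t\quad(0\le t\le n).
$$

Here standard tools are enough. We combine a grid of cumulative production levels, as in Florian and Klein [7] and Mehiri, Absi and Suzanne [11], with the usual prefix-suffix device for sliding-window minima.

**Proposition 11** *For arbitrary nonnegative demands and stock bounds, $\operatorname{conv}(Y)$ has an extended formulation of size $\mathcal O(n^3)$.*

*Proof.* Put $p_t=s_t+D_t$. For fixed $(y,w)$ the constraints are $D_t\le p_t\le D_t+u_tw_t$ and $0\le p_t-p_{t-1}\le y_t$. At a vertex, each $p_t$ is linked by tight difference constraints to some $p_k$ that is at one of its bounds. Hence $p_t$ lies in

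$$
G=\{D_k+h,\ D_k+u_k+h:\ 0\le k\le n,\ h\in\mathbb Z,\ |h|\le n\},
$$

a set of size $\mathcal O(n^2)$.

We build an acyclic digraph with a state $(t,p)$ for each $t$ and each $p\in G\cap[D_t,D_t+u_t]$. A state consists of an entry node and an exit node, joined by an arc labelled $w_t=1$. If $p=D_t$, there is also a parallel arc labelled $w_t=0$. A source precedes the states of period 0, and a sink follows those of period $n$. When both states exist, an arc labelled $y_t=0$ joins $(t-1,p)$ to $(t,p)$.

For each $t\ge1$ and each interval $[h,h+1)$, with $h$ integer, that meets $G\cup(G+1)$, add two directed paths. Each runs through its own copies of the points of $G\cup(G+1)$ in that interval, one in ascending and one in descending order. From $(t-1,p)$, arcs labelled $y_t=1$ lead to the ascending copy of $p$ and to the descending copy of $p+1$. Both copies of a point $p'$ have an arc to $(t,p')$, if that state exists.

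Through these paths, $(t-1,p)$ reaches $(t,p')$ exactly when $p\le p'\le p+1$. So the source-sink paths represent precisely the points of $Y$ with all $p_t\in G$, and $(x,s,y,w)$ is an affine function of the incidence vector of the path. The digraph has $\mathcal O(n^3)$ nodes and arcs, and its unit flow polytope is the required formulation. ∎

## 6 Concluding remarks

Theorems 9 and 10 determine the worst-case size of a tight formulation of $W$ to within a factor $\mathcal O(\log^{1+\varepsilon}n)$. We do not know whether this factor can be removed, or whether the cubic bound for $Y$ can be lowered. An explicit description of $\operatorname{conv}(W)$ in the original variables also remains open.

The question in [6] was motivated by computation, and we have carried out no numerical tests. The sorting networks behind Lemma 6(b) have very large constants, so the formulation to test is the one based on Lemma 6(a).

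## A Proof of Lemma 6

We use two published facts. Two sorted lists with $m$ numbers in total can be merged by $\mathcal O(m\log m)$ comparators [4]. Any $m$ numbers can be sorted by $\mathcal O(m\log m)$ comparators [1].

In this appendix a program may start from a nonempty pool, supplied in sorted order, and need not end with an empty pool. The following observation is used in both parts.

(∗) *Suppose the pool is split into a working part and a reserve. Suppose that for every reserve element $a$, the working part has at least $h$ elements $\ge a$ and at least $h$ elements $\le a$. Then the next $h$ operations can be performed on the working part alone.*

Indeed, fewer than $h$ elements have been removed before any of these operations. So the working part still contains an element $\ge a$ and an element $\le a$.

*Proof of (a).* Let $m$ be a power of 2. Let $\Gamma_0(m)$ be the worst-case number of comparators needed for at most $m$ operations, starting from a sorted pool of at most $2m$ elements and ending with a sorted pool. Clearly $\Gamma_0(1)=\mathcal O(1)$.

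For $m\ge2$, split the operations into two halves. Before each half, if the pool has more than $m$ elements, reserve all but the $m/2$ smallest and the $m/2$ largest. By (∗) the half can be performed recursively on the working part. Then merge the result with the reserve. This gives
$$\Gamma_0(m)\le2\Gamma_0(m/2)+\mathcal O(m\log m),$$
so $\Gamma_0(m)=\mathcal O(m\log^2(2m))$. To obtain (a), cut the program into pieces of at most $m$ operations, where $P\le m<2P$. ∎

*Proof of (b).* Let $\Gamma(m)$ be the worst-case number of comparators needed for at most $m$ operations, starting from a sorted pool of any size, with no condition on the final order. By (∗) we may assume that the initial pool has at most $2m$ elements. In particular $\Gamma(m)\le\Gamma_0(m)$.

Write $m=cR^2$ and $h=cR$, where $c\ge1$ and $R\ge2$ are powers of 2. Divide the program into at most $R$ rounds of at most $h$ operations. We store the pool in $c$ subpools. To *deal* a sorted list means to distribute its elements cyclically among the subpools. Moving a number between subpools only renames its register.

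First deal the initial pool, so that every subpool starts sorted. Then carry out each round as follows.

1. From each subpool remove the $2R$ largest and the $2R$ smallest elements, or all its elements if there are at most $4R$.
2. Sort these at most $4h$ numbers, and perform the round on them with $\Gamma(h)$ comparators.
3. Sort the at most $5h$ numbers that are left, and deal them.

We must justify step 2. Let $G_j(a)$ and $L_j(a)$ count the elements of subpool $j$ that are $\ge a$ and $\le a$ respectively, and let $N_j$ be its size. Let $\Delta$ be the largest of all the differences $|G_j(a)-G_{j'}(a)|$ and $|L_j(a)-L_{j'}(a)|$. Then also $|N_j-N_{j'}|\le\Delta$.

A deal increases $\Delta$ by at most 1. Step 1 replaces $G_j(a)$ by
$$\min\{(G_j(a)-2R)^+,\ (N_j-4R)^+\},$$
and acts on $L_j(a)$ in the same way, so it does not increase $\Delta$. Hence $\Delta\le R$ at the start of every round.

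Suppose that $a$ stays in subpool $j$ in step 1. Before that step $G_j(a)>2R$, and so $G_{j'}(a)>R$ for every $j'$. Each subpool thus supplies at least $R$ elements $\ge a$, for a total of at least $h$. The same holds for elements $\le a$. So (∗) applies.

In one round, a subpool undergoes at most $4R$ removals and $5R$ insertions. These numbers do not depend on the inputs. Each subpool therefore runs a fixed program with at most $9R^2\le16R^2$ operations, which we implement by its own network. Consequently

$$
\Gamma(m)\le R\,\Gamma(m/R)+c\,\Gamma(16R^2)+\mathcal O(m\log m).
$$

With $\gamma(\ell)=2^{-\ell}\Gamma(2^\ell)$ and $R=2^\beta$, this becomes

$$
\gamma(\ell)\le\gamma(\ell-\beta)+16\,\gamma(2\beta+4)+\mathcal O(\ell),\qquad 1\le\beta\le\ell/2. \tag{11}
$$

We show by induction that $\gamma(\ell)=\mathcal O(\ell^{1+1/q})$ for every integer $q\ge1$. The case $q=1$ follows from $\Gamma\le\Gamma_0$. Assume the bound for $q$. Given $\ell$, fix $\beta=\lceil\ell^{q/(q+1)}\rceil$, and apply (11) repeatedly until the argument is less than $2\beta$.

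There are at most $\ell/\beta\le\ell^{1/(q+1)}$ applications. Each adds $\mathcal O(\beta^{1+1/q}+\ell)=\mathcal O(\ell)$, and the final term is also $\mathcal O(\ell)$. Hence $\gamma(\ell)=\mathcal O(\ell^{1+1/(q+1)})$.

Now choose $q\ge1/\varepsilon$. Cut the given program into pieces of at most $m$ operations, where $m$ is the power of 2 with $P\le m<2P$, and sort the pool between pieces. The total number of comparators is $\mathcal O(N\log^{1+\varepsilon}(P+1))$. ∎
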